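# On the Critical Smoothing Factor of the Smoothed Minimum Error Entropy Criterion under Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** The smoothed minimum error entropy (SMEE) criterion minimizes the Shannon entropy of the error plus an independent variable drawn from a scaled kernel. Chen and Principe proved that, for a Gaussian kernel and uniformly bounded, conditionally symmetric scalar noise, the conditional mean is an exact solution once the smoothing factor is large enough. In this paper, we determine how far boundedness can be relaxed. We consider all conditionally symmetric noises whose conditional tails lie below those of a given variable $R$, and smooth even kernels whose negative logarithm grows regularly like $|y|^\beta$. The worst-case critical smoothing factor is shown to equal the grand Lebesgue norm $\|R\|_{\beta)}$, up to constants depending only on the kernel. This holds in every output dimension and without unimodality. For the Gaussian kernel, a bounded conditional variance is therefore sufficient, and so are uniform inverse-square tails. Whenever the norm is infinite, we construct a single model in the class, with a finite $\beta$-th noise moment, in which the conditional mean is not optimal for any smoothing factor. For bounded kernels with compact support, a finite critical smoothing factor requires $R$ to be bounded.

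**Keywords:** entropy; minimum error entropy criterion; smoothing factor; heavy-tailed noise; grand Lebesgue space

**MSC Codes:** 62B10; 94A17

## 1. Introduction

The minimum error entropy (MEE) criterion trains a learning machine by concentrating its error distribution [1,2]. One of its main attractions is its behavior under non-Gaussian noise, including noise with several modes or heavy tails. It is therefore important to know whether, under such noise, the criterion is minimized by the mapping that generated the data.

Let the input $X\in\mathbb R^m$ and the desired output $Y\in\mathbb R^d$ satisfy

$$Y=f(X)+N \tag{1}$$

Throughout, a *model* is a distribution of this form in which $N$ and $-N$ have the same conditional law given $X$. This law may depend on $X$ arbitrarily. Thus $f$ is the conditional center of symmetry, and it is the conditional mean whenever the latter exists. The learning machine is an arbitrary measurable mapping $g$, with error $E=Y-g(X)$.

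Parzen windowing with kernel $\kappa$ and smoothing factor $\lambda>0$ leads, in the large sample limit, to the smoothed MEE (SMEE) criterion of Chen and Principe [3]:

$$\min_g H(E+\lambda Z) \tag{2}$$

Here $H$ is the Shannon entropy, and $Z$ is independent of $(X,Y)$ with probability density function (PDF) $\kappa$. We say that $f$ is *optimal at* $\lambda$ if $g=f$ attains this minimum.

For input-dependent noise, earlier proofs of optimality rely on unimodality. Chen and Geman [4] proved that, among shifts giving finite entropy, the entropy of a mixture of symmetric unimodal PDFs on the line is minimized by aligning their centers. An extension to Rényi entropies is given in [5]. For vector outputs, Otáhal [6] proved such a result for isotropic unimodal PDFs and gave a counterexample without isotropy. Proposition 3 of [3] shows that symmetric scalar noise in $[-B,B]$ becomes unimodal after Gaussian smoothing with $\lambda\ge2B$, so that $f$ is optimal.

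This argument reaches uniformly sub-Gaussian noise if one uses a later theorem of Hasebe and Ueda [7]: for Gaussian $Z$ and $a>0$, the variable $N+\lambda Z$ is unimodal when $\lambda^2\ge36a^{-1}\log(2\mathbf Ee^{aN^2})$. They also exhibit a law with $\mathbf Ee^{a|N|^r}<\infty$ for all $a>0$ and $0<r<2$ that never becomes unimodal. Heavier tails thus call for a different argument.

For the quadratic Rényi entropy, consistency under moment conditions was obtained in [8] with a smoothing factor tending to infinity. Exact optimality at a fixed smoothing factor was obtained in [9] for symmetric noise that is either bounded, or unimodal with a condition on its Fourier transform.

In this work, we find the necessary and sufficient tail condition for (2). Call $\kappa$ a *kernel of order* $\beta>0$ if it is an even, positive, twice continuously differentiable PDF on $\mathbb R^d$ and $\psi=-\log\kappa$ satisfies, for some $K\ge1$,

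$$\psi(y)\ge\frac{|y|^\beta}{K}-K,\qquad|\nabla\psi(y)|\le K(1+|y|)^{\beta-1},\qquad|\nabla^2\psi(y)|\le K(1+|y|)^K \tag{3}$$

The Gaussian kernel has order 2, the logistic kernel has order 1, and the kernel proportional to $\exp(-(1+|y|^2)^{\beta/2})$ has order $\beta$.

A nonnegative random variable $R$ is an *envelope* of a model if $\mathbf P(|N|>t\mid X)\le\mathbf P(R>t)$ almost surely (a.s.) for all $t\ge0$. The *critical smoothing factor* $\lambda_c(R)\in[0,\infty]$ is the infimum of those $\lambda_0>0$ such that $f$ is optimal at every $\lambda\ge\lambda_0$ in every model with envelope $R$. Finally, put

$$s_0=\min(1,\beta/2),\qquad\|R\|_{\beta)}=\sup_{0<s\le s_0}\left(s\,\mathbf ER^{\beta-s}\right)^{1/(\beta-s)} \tag{4}$$

Apart from the range of $s$, chosen here to cover all $\beta>0$, this is the grand Lebesgue norm of Iwaniec and Sbordone [10]. We keep the word "norm" also when (4) is only a quasi-norm. Our main result is that, for every kernel of order $\beta$ and every $R$,

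$$c_0\|R\|_{\beta)}\le\lambda_c(R)\le C_0\|R\|_{\beta)} \tag{5}$$

where $c_0,C_0>0$ depend only on the kernel.

Section 2 establishes the properties of the smoothed entropy that take the place of unimodality. Section 3 proves (5), constructs the counterexamples and treats compactly supported kernels. Section 4 concludes.

## 2. Some Basic Properties of the Smoothed Entropy

In this section, $\kappa$ has order $\beta$, and $p=\beta-s_0=\max(\beta-1,\beta/2)$. The letters $c,C$ denote positive constants that depend only on $\kappa$ (including $d$, $\beta$ and $K$) and may change from line to line. Since $H(E+\lambda Z)=H(E/\lambda+Z)+d\log\lambda$, we can usually take $\lambda=1$. We write $U=f(X)-g(X)$, so that $E=U+N$.

Let $A$ be any random vector independent of $Z$, and let $q(y)=\mathbf E\kappa(y-A)$ be the PDF of $A+Z$. Put $V=1+\log(\sup\kappa)-\log q\ge1$. For a positive, bounded, integrable function $r$, define

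$$w_r(a)=\mathbf E[-\log r(a+Z)]-H(Z),\qquad w=w_q,\qquad\mathcal I(A)=H(A+Z)-H(Z) \tag{6}$$

Then $w(a)\ge0$ is the Kullback–Leibler divergence of $\kappa(\cdot-a)$ from $q$, and $\mathcal I(A)=\mathbf Ew(A)\in[0,\infty]$. Gibbs' inequality [11] reads

$$\mathcal I(A)\le\mathbf Ew_r(A)+\log\int r \tag{7}$$

This is a standard way of comparing entropies; see, for example, [12]. We will use the PDF $\chi(y)\propto(1+|y|)^{-d-1}$, which satisfies

$$w_{\theta\chi}(a)\le C+\log(1/\theta)+(d+1)\log(1+|a|),\qquad\theta>0 \tag{8}$$

**Property 1:** Let $\gamma=\max(1-1/\beta,0)$. For every $A$ and all $y,u\in\mathbb R^d$,

$$|\nabla V(y)|\le CV(y)^\gamma,\qquad V(y+u)\le C\left(V(y)+|u|^\beta\right) \tag{9}$$

$$cV(y)\le1+w(y)\le CV(y) \tag{10}$$

$$w(y)-w(y+u)\le C(1+w(y))^{1-s/\beta}|u|^s,\qquad0\le s\le\min(1,\beta) \tag{11}$$

In particular, if $w(0)\le1$, then

$$1+w(y)\le C(1+|y|)^\beta\ \text{ for all }y,\qquad w(y)\le w(0)+C|y|^{s_0}\ \text{ for }|y|\le1 \tag{12}$$

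*Proof:* Let $\Psi=1+\log(\sup\kappa)+\psi\ge1$. By (3), $\Psi(y)$ lies between two constant multiples of $(1+|y|)^\beta$, and $|\nabla\psi|\le C\Psi^\gamma$. We have $e^{-V(y)}=\mathbf Ee^{-\Psi(y-A)}$. Let $\mathbf E_y$ denote expectation under the law of $A$ reweighted by $e^{V(y)-\Psi(y-A)}$. Then

$$\nabla V(y)=\mathbf E_y\nabla\psi(y-A),\qquad\mathbf E_ye^{\Psi(y-A)}=e^{V(y)}$$

Jensen's inequality gives $\mathbf E_y\Psi(y-A)\le V(y)$, and a second application gives the first part of (9).

If $\beta\ge1$, it follows that $V^{1/\beta}$ is $C$-Lipschitz. If $\beta<1$, integrating (3) along a segment gives $|\psi(y+u)-\psi(y)|\le C|u|^\beta$, and $V$ inherits this bound. In both cases we obtain the second part of (9), together with

$$V(y)-V(y+u)\le CV(y)^{1-s/\beta}|u|^s \tag{13}$$

for $s=\min(1,\beta)$. For $\beta\ge1$, this uses the convexity of $x\mapsto x^\beta$. Inequality (13) is trivial for $s=0$, and a geometric mean of the two bounds gives the intermediate values of $s$.

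Finally, $\mathbf EV(y+Z)=w(y)+\mathbf E\Psi(Z)$ is comparable to $1+w(y)$, and by (9) it is also comparable to $V(y)$. This is (10). Replacing $y$ by $y+Z$ in (13) and applying Jensen's inequality gives (11). The first part of (12) follows from (9) and (10), and the second from (11) with $u=-y$. ∎

**Remark 1:** For the Gaussian kernel, the gradient bound in (9) is familiar from empirical Bayes estimation [13]. What matters below is that no constant depends on the law of $A$.

**Property 2:** There is $c_1>0$, depending only on $\kappa$, such that for every $A$ and all $a,a'$,

$$w(a)+w(a')\ge c_1\min(|a-a'|^2,1) \tag{14}$$

$$w(a)\ge\frac12\log\frac1{\mathbf P(|A+Z|\ge|a|)}-\log2 \tag{15}$$

*Proof:* Since $\kappa$ is bounded below on compact sets, $\mathbf P(0\le v\cdot Z<t)\ge c\min(t,1)$ for every unit vector $v$ and every $t>0$. Testing on a half-space shows that the total variation distance between $\kappa(\cdot-a)$ and $\kappa(\cdot-a')$ is at least $c\min(|a-a'|,1)$. The triangle inequality and Pinsker's inequality give (14).

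For $a\ne0$, the half-space $\{y:a\cdot(y-a)\ge0\}$ has probability $1/2$ under $\kappa(\cdot-a)$ and lies in $\{|y|\ge|a|\}$. The data processing inequality for its indicator gives (15). The case $a=0$ is trivial. ∎

**Property 3:** We have $\mathcal I(A)\le C+(d+1)\mathbf E\log(1+|A|)$. Moreover, $\mathcal I(A)\to0$ as $\mathbf E|A|^p\to0$.

*Proof:* The first statement is (7) with $r=\chi$. For the second, take $r=\kappa+\theta\chi$, so that $w_r\le\min(w_\kappa,w_{\theta\chi})$. By (12), applied to the zero random vector, $w_\kappa\le\theta$ near the origin. Together with (8), this yields $w_r(a)\le\theta+C_\theta|a|^p$ for all $a$. Hence $\mathcal I(A)\le2\theta+C_\theta\mathbf E|A|^p$, and $\theta>0$ is arbitrary. ∎

**Property 4:** Let $J=\int\nabla\kappa\nabla\kappa^T/\kappa$ be the Fisher information matrix of the kernel. For every $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$ and $\kappa$, with the following property. In any model, if $|U|\le\eta$ and $\mathbf E[|N|^p\mid X]\le\eta$ a.s., then $\bar U=U-\mathbf EU$ satisfies

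$$\left|\mathcal I(U+N)-\mathcal I(N)-\tfrac12\mathbf E[\bar U^TJ\bar U]\right|\le\varepsilon\,\mathbf E|\bar U|^2 \tag{16}$$

*Proof:* By shift invariance, we may assume $\mathbf EU=0$ and $|U|\le2\eta$. For $|t|\le1$, let $q_t,V_t$ be the functions associated with $A_t=N+tU$. Below, $o(1)$ refers to $\eta\to0$ and is uniform in the model, in $U$, in $t$ and in the value of $X$. In particular, $\mathbf E[|A_t|^p\mid X]=o(1)$. Choose $b=b(\eta)\to0$ so slowly that $b^{-p}\mathbf E[|A_t|^p\mid X]=o(1)$, and put $G=\{|A_t|\le b\}$. Then $\mathbf P(G^c\mid X)=o(1)$.

With dots denoting derivatives in $t$,

$$\dot q_t=-\mathbf E[U\cdot\nabla\kappa(y-A_t)],\qquad\ddot q_t=\mathbf E[U^T\nabla^2\kappa(y-A_t)U]$$

$$\frac{\partial^2}{\partial t^2}(q_tV_t)=\ddot q_t(V_t-1)-\frac{\dot q_t^2}{q_t}$$

For any event $D$ determined by $(X,N)$, the Cauchy–Schwarz inequality gives

$$\int\frac{\left(\mathbf E[1_D\,U\cdot\nabla\kappa(y-A_t)]\right)^2}{q_t(y)}\,dy\le\mathbf E[1_D\,U^TJU] \tag{17}$$

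By (9), (10) and Property 3, we also have $\int|\ddot q_t|V_t\le C\,\mathbf EV_t(A_t)\le C$. We may therefore apply Taylor's formula in $t$ and then Fubini's theorem. The symmetry of the noise and of the kernel gives $\mathcal I(A_1)=\mathcal I(A_{-1})$. As $\int\nabla^2\kappa=0$, we obtain

$$\mathcal I(A_1)-\mathcal I(A_0)=\frac12\int_{-1}^1(1-|t|)\left\{\mathbf E[U^TQ_t(A_t)U]-\int\frac{\dot q_t^2}{q_t}\right\}dt \tag{18}$$

where $Q_t(a)=\int\nabla^2\kappa(z)V_t(a+z)\,dz$. We estimate the two terms separately.

(1) Since $\kappa$ is bounded and Lipschitz, $\sup|q_t-\kappa|\le C\,\mathbf E\min(|A_t|,1)=o(1)$. Thus $V_t\to\Psi$ uniformly on compact sets, and (9) gives $V_t(y)\le C(1+|y|)^\beta$. By dominated convergence, $Q_t(a)=\int\Psi\,\nabla^2\kappa+o(1)=J+o(1)$ uniformly for $|a|\le b$. For general $a$, integration by parts and (9) give

$$|Q_t(a)|\le\int|\nabla\kappa(z)|\,|\nabla V_t(a+z)|\,dz\le C(1+|a|)^p$$

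because $\beta\gamma\le p$. Hence $|Q_t(a)-J|\le Cb^{-p}|a|^p$ for $|a|>b$. It follows that $\mathbf E[Q_t(A_t)\mid X]=J+o(1)$.

(2) Since $\mathbf EU=0$,

$$-\dot q_t(y)=\mathbf E[1_{G^c}U\cdot\nabla\kappa(y-A_t)]+\mathbf E[1_GU\cdot(\nabla\kappa(y-A_t)-\nabla\kappa(y))]-\mathbf E[1_{G^c}U]\cdot\nabla\kappa(y)$$

By (17), the first summand has squared norm $o(1)\mathbf E|U|^2$ in $L^2(dy/q_t)$. Put

$$\kappa_+(y)=\sup_{|a|\le1}\left(|\nabla\kappa|+|\nabla^2\kappa|\right)(y-a),\qquad\kappa_-(y)=\inf_{|a|\le1}\kappa(y-a)$$

The other two summands are bounded in absolute value by $o(1)\kappa_+(y)\mathbf E|U|$, while $q_t\ge\kappa_-/2$ for small $\eta$. By (3),

$$\frac{\kappa_+(y)^2}{\kappa_-(y)}\le C\kappa(y)(1+|y|)^C\exp\left(C(1+|y|)^{\beta-1}\right)$$

which is integrable. Hence $\int\dot q_t^2/q_t=o(1)\mathbf E|U|^2$.

As $U$ is a function of $X$, substituting both estimates into (18) proves (16). ∎

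**Remark 2:** Proposition 4 of [3] uses de Bruijn's identity to expand the smoothed entropy for a fixed error of finite variance. The remainder in (16) is instead uniformly small relative to the variance of $g-f$, which allows an exact conclusion near $f$. Note that $J$ is positive definite, since a PDF cannot be constant along a direction.

The next two properties are used for the lower bound. Given $R$, write $M(t)=\mathbf E[\min(R,t)^\beta]$, and call $t\ge1$ *admissible* if $\mathbf P(R\ge t)\ge t^{-\beta-1}$.

**Property 5:** If $L\ge1$ and $\|R\|_{\beta)}>(1+2L+2\beta)^{2/\beta}$, then $M(t)\ge L\log(et)$ for some admissible $t$.

*Proof:* Suppose there is no such $t$. Given $t\ge1$, let $t'$ be the supremum of the set consisting of 1 and the admissible points in $[1,t]$. By continuity and $M(1)\le1$, we have $M(t')\le L\log(et')$. No point of $(t',t]$ is admissible, so

$$M(t)-M(t')=\int_{t'}^t\beta x^{\beta-1}\mathbf P(R\ge x)\,dx\le\beta$$

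Thus $M(t)\le(L+\beta)\log(et)$ for all $t\ge1$. For $0<s\le s_0$, it follows that

$$\mathbf ER^{\beta-s}\le1+\int_1^\infty t^{-s}\,dM(t)\le1+s\int_1^\infty t^{-s-1}M(t)\,dt\le1+(L+\beta)\left(1+\frac1s\right)$$

Hence $s\,\mathbf ER^{\beta-s}\le1+2L+2\beta$. As $\beta-s\ge\beta/2$, this contradicts the hypothesis. ∎

**Remark 3:** Property 5 is a variant of the description of grand Lebesgue norms by truncated moments, due to Fiorenza and Karadzhov [14].

**Property 6:** There is a constant $C_1$, depending only on $\kappa$, for which the following holds. Let $t,\lambda>0$, $\rho\ge0$ and $0<\omega\le1$. Let $u$ be a fixed vector and $S$ a random vector with $|S|\le t/4$. Suppose that a model with $\mathbf E|N|^\beta<\infty$ satisfies:

(i) at some input value $x_0$ of positive probability, the noise has the law of $S$;

(ii) $\mathbf P(N\in D)\ge\omega\,\mathbf P(u+S\in D)$ for all Borel sets $D$;

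(iii) $\mathbf P(\rho<|N|<t/2)\le\exp(-(t/\lambda)^\beta)$.

Then $f$ is not optimal at $\lambda$, provided that

$$\mathbf E|S|^\beta\ge C_1\left(\rho^\beta+\lambda^\beta\log(e/\omega)\right) \tag{19}$$

*Proof:* By scaling, take $\lambda=1$. Let $q,w$ be associated with $A=N$, and put $\mu=\mathbf E|S|^\beta$ and $U=u1_{\{X=x_0\}}$. By Property 3, $\mathcal I(N)$ is finite. Applying (7) to $U+N$ with $r=q$ gives

$$\mathcal I(U+N)-\mathcal I(N)\le\mathbf P(X=x_0)\,\mathbf E[w(u+S)-w(S)] \tag{20}$$

By (ii), $q(u+\cdot)$ is at least $\omega$ times the PDF of $S+Z$. Property 3 and Jensen's inequality therefore give

$$\mathbf Ew(u+S)\le\log(1/\omega)+\mathcal I(S)\le\log(1/\omega)+C+C\log(1+\mu) \tag{21}$$

Next, let $\Delta=\max(|S|-\rho-|Z|,0)\le t$. Every $a$ with $|a|\le\rho$ or $|a|\ge t/2$ satisfies $|S+Z-a|\ge\Delta$. By (3) and (iii),

$$q(S+Z)\le e^K\left(e^{-\Delta^\beta/K}+e^{-t^\beta}\right)\le2e^{K-\Delta^\beta/K}$$

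Since $|S|^\beta\le3^\beta(\Delta^\beta+\rho^\beta+|Z|^\beta)$, we obtain

$$\mathbf Ew(S)\ge c\mu-C\rho^\beta-C \tag{22}$$

If $C_1$ is large enough, then (19), (21) and (22) make the right side of (20) negative. ∎

**Remark 4:** The idea is that a rare input produces noise in a region that the other inputs leave almost empty. Shifting the prediction at that input moves its whole noise distribution onto an existing cluster of outliers. The saving is of the order of $\mathbf E|S|^\beta$, while the cost is logarithmic.

## 3. How Noise Tails and Kernel Tails Affect the Optimal Solution

We first prove global optimality. Property 4 handles mappings that are uniformly close to $f$. The remaining task is to show that, for any competitive mapping, removing its large deviations from $f$ lowers the entropy.

**Proposition 1:** Let $\kappa$ have order $\beta$. There are constants $C_0,\theta>0$, depending only on $\kappa$, with the following property. Suppose that, for almost every $x$, the conditional law of $|N|$ given $X=x$ has norm (4) at most $\sigma<\infty$. Then for every positive $\lambda\ge C_0\sigma$, the entropy $H(N+\lambda Z)$ is finite, and every measurable $g$ satisfies

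$$H(E+\lambda Z)-H(N+\lambda Z)\ge\theta\inf_{v\in\mathbb R^d}\mathbf E\min\left(\frac{|g(X)-f(X)-v|^2}{\lambda^2},1\right) \tag{23}$$

In particular, the SMEE solutions are exactly the mappings $g=f+v$ (almost everywhere), with $v$ constant.

*Proof:* By scaling, take $\lambda=1$ and $\sigma\le\delta$, where $\delta=1/C_0\le1$ will be chosen last. For almost every $x$,

$$\mathbf E[|N|^{\beta-s}\mid X=x]\le\delta^{\beta/2}/s\qquad\text{for all }0<s\le s_0 \tag{24}$$

By Property 4, we can fix $\eta\in(0,1]$ and $c_2>0$ such that

$$\mathcal I(U'+N)-\mathcal I(N)\ge c_2\mathbf E|U'-\mathbf EU'|^2 \tag{25}$$

whenever $U'$ is a function of $X$ with $|U'|\le\eta$ and $\delta^{\beta/2}/s_0\le\eta$. Put $\varepsilon=\min(1,c_1\eta^2/20)$. By (12) and (14), we can fix $b\in(0,\eta/2]$ such that, for any $A$, the condition $w(0)\le\varepsilon$ implies

$$w(a)\le2\varepsilon\ \text{ for }|a|\le b,\qquad w(a)\ge4\varepsilon\ \text{ for }|a|\ge\eta/2 \tag{26}$$

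The constant $\theta\le\min(\varepsilon/2,c_2)$ will be fixed below, independently of $\delta$.

By Property 3, $\mathcal I(N)\le\varepsilon/2$ for small $\delta$. If $\mathcal I(U+N)>\varepsilon$, then (23) holds. Otherwise, let $q,w$ be associated with $A=U+N$. Since $\mathbf Ew(A)\le\varepsilon$, we have $w(a_0)\le\varepsilon$ at some point $a_0$. Subtracting $a_0$ from $U$ changes neither side of (23), so we may assume $w(0)\le\varepsilon$.

Let $B=\{|U|>\eta\}$, $\alpha=\mathbf P(B)$ and $U'=U1_{B^c}$. It suffices to prove

$$\mathcal I(U+N)-\mathcal I(U'+N)\ge\theta\alpha \tag{27}$$

Indeed, (25) and (27) imply (23), because $\mathbf E\min(|U-\mathbf EU'|^2,1)\le\alpha+\mathbf E|U'-\mathbf EU'|^2$.

We may assume $\alpha>0$. Apply (7) to $U'+N$ with $r=q+\theta\alpha\chi$. Since $w_r\le w$ and $\log\int r\le\theta\alpha$,

$$\mathcal I(U+N)-\mathcal I(U'+N)\ge\mathbf E\left[1_B\left(w(U+N)-w_r(N)\right)\right]-\theta\alpha \tag{28}$$

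Here $w_r(N)$ is integrable, by (8) and $w_r\ge-\theta\alpha$. Fix an input value $x$ at which (24) holds and $U=u$ with $|u|>\eta$. Define

$$\ell=\max\{1,\min(|u|,1/\alpha)\},\qquad\Lambda=\log(e\ell),\qquad s=s_0/\Lambda$$

We bound $w(u+n)-w_r(n)$ in two ranges of the noise value $n$.

(1) $|n|\le b$: Here $|u+n|\ge|u|/2\ge\eta/2$, so (26) gives $w_r(n)\le w(n)\le w(u+n)/2$. By Markov's inequality and (24),

$$\mathbf P(|A+Z|\ge|u|/2)\le\alpha+\mathbf P(|U'+N+Z|\ge|u|/2)\le\alpha+C|u|^{-p}$$

This probability is also at most 1, and hence it is at most $C\ell^{-\min(p,1)}$. From (15) and (26), we get $w(u+n)\ge\max(4\varepsilon,c\log\ell-C)$. We now fix $\theta$ so small that this maximum is at least $12\theta\log(e\ell)$ for all $\ell\ge1$. Then

$$w(u+n)-w_r(n)\ge6\theta\Lambda \tag{29}$$

(2) $|n|>b$: By (12), $1+w(n)\le C|n|^\beta$. We claim that

$$w(u+n)-w_r(n)\ge-C|n|^{\beta-s} \tag{30}$$

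If $|u|\le1/\alpha$, then $|u|^s\le\ell^s\le e$, and (30) follows from $w_r\le w$ and (11). If $|u|>1/\alpha$, then $\ell=1/\alpha$. Using $w_r\le\min(w,w_{\theta\alpha\chi})$ and (8), we find

$$w_r(n)\le C\min(|n|^\beta,\Lambda)+(d+1)\log(1+|n|)\le C|n|^{\beta-s}\Lambda^{s/\beta}+C|n|^{\beta-s}$$

where the logarithm was bounded using $\beta-s\ge\beta/2$ and $|n|>b$. Since $\Lambda^{s/\beta}\le\Lambda^{1/\Lambda}\le e$ and $w(u+n)\ge0$, (30) follows again.

For small $\delta$, (24) gives $\mathbf P(|N|\le b\mid X=x)\ge1/2$. Combining (29) and (30), and using (24) at $s=s_0/\Lambda$, we obtain

$$\mathbf E[w(u+N)-w_r(N)\mid X=x]\ge\left(3\theta-C\delta^{\beta/2}\right)\Lambda$$

Neither $\theta$ nor $C$ depends on $\delta$. The right side is therefore at least $2\theta$ when $\delta$ is small enough. Substitution into (28) proves (27), and hence (23). Finally, the infimum in (23) vanishes only if $g(X)-f(X)$ is a.s. constant. ∎

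**Remark 5:** In this proof, a deviation costs at least a multiple of $\Lambda$ on the small noise values, and saves at most a multiple of $\mathbf E[|N|^{\beta-s_0/\Lambda}\mid X]$ on the large ones. The grand Lebesgue norm compares these two quantities for all $\Lambda$ at once. The next proposition shows that it is also necessary.

**Proposition 2:** Let $\kappa$ have order $\beta$. There is $c_0>0$, depending only on $\kappa$, such that the following holds for every $R$.

(a) If $0<\lambda<c_0\|R\|_{\beta)}$, there is a model with envelope $R$, two input values and bounded noise in which $f$ is not optimal at $\lambda$.

(b) If $\|R\|_{\beta)}=\infty$, there is a single model with envelope $R$ in which $f$ is not optimal at any $\lambda>0$. Its input is countably valued, each conditional noise law has bounded support, and $\mathbf E|N|^\beta\le3$.

If $\mathbf P(R=0)=0$, the conditional noise laws in both models have PDFs.

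*Proof:* Let $\zeta$ be uniform on the unit ball of $\mathbb R^d$ and let $\xi$ be a fair random sign. For admissible $t$, choose a vector $u_t$ of length $3t/4$. Choose also an event $D_t\subset\{R\ge t\}$ of probability $t^{-\beta-1}$, enlarging the probability space if necessary. Define

$$S_t=\frac14\min(R,t)\,\zeta,\qquad T_t=\begin{cases}\xi\,(u_t+S_t')&\text{on }D_t\\\min(R,1)\,\zeta&\text{otherwise}\end{cases} \tag{31}$$

where $S_t'$ is a copy of $S_t$, and $\zeta$, $\xi$, $S_t'$ and $(R,1_{D_t})$ are independent.

Both $S_t$ and $T_t$ are symmetric and have length at most $\min(R,t)$. Both have PDFs if $R>0$ a.s. Moreover,

$$|T_t|\in[0,1]\cup[t/2,t],\qquad\mathbf E|T_t|^\beta\le2,\qquad\mathbf E|S_t|^\beta=c_3M(t)$$

where $c_3=4^{-\beta}\mathbf E|\zeta|^\beta$.

(a) By scaling, take $\lambda=1$. Set $L=\max(1,C_1(\beta+4)/c_3)$ and $c_0=(1+2L+2\beta)^{-2/\beta}$. Property 5 provides an admissible $t$ with $M(t)\ge L\log(et)$. Let one input value have probability $e^{-t^\beta}\le1/2$ and noise $S_t$, and let the other have noise $T_t$.

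Conditions (i)–(iii) of Property 6 hold with $S=S_t$, $u=u_t$, $\rho=1$ and $\omega=t^{-\beta-1}/4$. Since $1+\log(e/\omega)\le(\beta+4)\log(et)$, condition (19) holds as well.

(b) Put $t_0=1$. Choose admissible points $t_k>t_{k-1}$ successively so that

$$c_3M(t_k)\ge C_1\left(t_{k-1}^\beta+k^\beta\log(e/\omega_k)\right),\qquad\omega_k=2^{-k-2}t_k^{-\beta-1} \tag{32}$$

This is possible by Property 5. Indeed, the right side is at most $\log(et_k)$ times a number independent of $t_k$, and $L$ can be taken arbitrarily large. The inequality $t_k^\beta\ge M(t_k)\ge L$ then also ensures $t_k>t_{k-1}$.

Label countably many input values by the nonzero integers, and for $k\ge1$ set

$$\mathbf P(X=k)=2^{-k-1}e^{-(kt_k)^\beta},\qquad\mathbf P(X=-k)=2^{-k}-\mathbf P(X=k)$$

Let the noise be $S_{t_k}$ at $X=k$ and $T_{t_k}$ at $X=-k$. Since $t^\beta e^{-t^\beta}\le1$, we have $\mathbf E|N|^\beta\le3$.

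Given $\lambda>0$, choose $k$ with $1/k\le\lambda\le k$. We apply Property 6 with $t=t_k$, $S=S_{t_k}$, $u=u_{t_k}$, $\rho=t_{k-1}$ and $\omega=\omega_k$. Condition (i) holds at $X=k$, and (ii) holds because $\mathbf P(X=-k)\ge2^{-k-1}$. The event $t_{k-1}<|N|<t_k/2$ forces $X\ge k$, so its probability is at most $e^{-(kt_k)^\beta}\le e^{-(t_k/\lambda)^\beta}$. This is (iii). Finally, (32) implies (19). Hence $f$ is not optimal at $\lambda$. ∎

**Remark 6:** For the Gaussian kernel, the model in (b) has finite variance, so $f$ is the minimum error variance solution. Yet $f$ is never an SMEE solution. Thus the infinitesimal term in Proposition 4 of [3] can change the solution at every finite $\lambda$, even for symmetric noise.

The improving mapping makes a large change at a rare input value, and local analysis need not detect it. If $\mathbf ER^p<\infty$, Property 4 shows that for large $\lambda$ the mapping $f$ is still a strict local minimizer, up to constants, under uniformly small perturbations. Widely separated clusters were used in [7] to prevent unimodality. Here each cluster is a shifted copy of another input's noise law, and this is what prevents optimality.

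**Proposition 3:** For every kernel of order $\beta$ and every nonnegative random variable $R$,

$$c_0\|R\|_{\beta)}\le\lambda_c(R)\le C_0\|R\|_{\beta)}$$

In particular, $\lambda_c(R)$ is finite if and only if $\mathbf ER^{\beta-s}=O(1/s)$ as $s\downarrow0$.

*Proof:* In a model with envelope $R$, almost every conditional law of $|N|$ has norm (4) at most $\|R\|_{\beta)}$. The upper bound follows from Proposition 1, and the lower bound from Proposition 2(a). The last statement follows from (4). ∎

**Remark 7:** We always have $\|R\|_{\beta)}\le(\mathbf ER^\beta)^{1/\beta}$. For the Gaussian kernel, Proposition 1 therefore applies whenever $\mathbf E[|N|^2\mid X]\le\sigma^2$ and $\lambda\ge C_0\sigma$.

More generally, integrating the tail shows that the norm is finite if $t^\beta\mathbf P(R>t)$ is bounded. It is infinite if $t^\beta\mathbf P(R>t)\to\infty$, however slowly. The Gaussian kernel thus tolerates all symmetric noises with uniform tails of order $t^{-2}$, including those of infinite variance, but not all those with tails of order $t^{-2}\log\log t$. For a Cauchy envelope, the critical smoothing factor is infinite with the Gaussian kernel and finite with the logistic kernel.

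Lighter kernel tails require lighter noise tails. The last proposition treats the limiting case of compact support. We write $\|R\|_\infty$ for the essential supremum of $R$.

**Proposition 4:** If $\kappa$ is a bounded PDF supported in the closed unit ball, then $\lambda_c(R)\ge\|R\|_\infty/12$. If, in addition, $d=1$ and $\kappa$ is even and concave on $[-1,1]$, as the Epanechnikov, triangular and uniform kernels are, then $\lambda_c(R)\le2\|R\|_\infty$.

*Proof:* For the lower bound, take $\lambda=1$ and $\|R\|_\infty>12$. Choose $t>12$ with $\tau=\mathbf P(R\ge t)>0$, and define $S_t,T_t$ by (31) with $D_t=\{R\ge t\}$. Let one input value have probability $\alpha\le1/2$ and noise $S_t$, and let the other have noise $T_t$. Let $q$ be the PDF of $N+Z$. As in (21),

$$\mathbf E[-\log q(u_t+S_t+Z)]\le\log(4/\tau)+H(S_t+Z)<\infty$$

The event $|S_t|>3$ has positive probability. On this event, $S_t+Z$ is at distance greater than 1 from the support of $T_t$, so $q(S_t+Z)\le\alpha\sup\kappa$. Hence

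$$\mathbf E[-\log q(S_t+Z)]\ge\mathbf P(|S_t|>3)\log(1/\alpha)-\log\sup\kappa$$

This tends to infinity as $\alpha\to0$. By Gibbs' inequality, used as in (20), shifting the error at the rare input by $u_t$ strictly lowers the entropy for small $\alpha$.

For the upper bound, we follow the unimodality argument of [3]. Let $B=\|R\|_\infty<\infty$ and $\lambda\ge2B$. Each smoothed conditional PDF $\lambda^{-1}\mathbf E[\kappa((y-N)/\lambda)\mid X=x]$ is even. It is concave on $[-B,B]$, where $|y-N|\le\lambda$, and nonincreasing on $[B,\infty)$, where $y-N\ge0$. It is therefore unimodal. The entropy $H(N+\lambda Z)$ is finite and $H(E+\lambda Z)>-\infty$ for every $g$, so the theorem of [4] shows that $f$ is optimal. ∎

## 4. Conclusions

For conditionally symmetric noise, exact recovery under the SMEE criterion does not require the smoothed conditional PDFs to be unimodal. For a kernel of order $\beta$, the smoothing needed in the worst case over a tail envelope is the grand Lebesgue norm of that envelope, up to constants depending on the kernel. Above a constant multiple of this norm, the conditional center is the unique solution up to a shift, with the quantitative gap (23). When the norm is infinite, a single model makes every smoothing factor fail. The bounded support assumption of [3] can thus be relaxed to the grand $L^2$ condition for the Gaussian kernel, and to no weaker condition on the envelope. For bounded kernels with compact support, it cannot be relaxed to any unbounded envelope.

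We have not optimized $c_0$ and $C_0$, and we do not claim to improve the numerical constant of [3] for bounded scalar noise. The results concern the population criterion over all measurable mappings. Finite samples and restricted hypothesis spaces remain to be studied.
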